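\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\Pr}{\mathrm{Pr}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Missing Mass in Markov Chains:\\ Majorization with Exact Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The missing mass is the weight of the symbols absent from a sample. For IID
sources its tails are bounded by replacing the events ``symbol $j$ is unseen''
with independent events of the same probabilities.

For Markov chains, Skorski (2020) gave a majorization by independent events of
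larger probabilities, which depend on the hitting time $T$ of large sets. This
comparison shifts the mean, so it does not control fluctuations.

We prove a majorization which keeps the exact probabilities. It is a generalized
H\"older inequality, valid for every finite irreducible chain, every initial
distribution and every sample size. We also a) determine all admissible H\"older
exponents, for every chain, up to an absolute constant, b) derive variance and
Bernstein bounds for arbitrary weighted counts of unseen states, and c) derive a
two-sided multiplicative Chernoff bound for the missing mass.
\end{abstract}

\section{Introduction}

\subsection{Missing Mass Problem}

Given $n$ symbols from a source, one asks how much probability is carried by the
symbols that did not occur. For IID sources the concentration of this quantity is
well understood~\cite{MO,BK,BBO}. For Markov chains the study was begun by
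Skorski~\cite{S20}, who bounded the upper tail above a level that can be far from
the mean. Pananjady, Muthukumar and Thangaraj~\cite{PMT} bounded the variance by
$t_{\mathrm{mix}}^2/n$, up to a logarithm, where $t_{\mathrm{mix}}$ is the mixing
time. Recently Skorski~\cite{S26} improved this to $O(t_{\mathrm{mix}}/n)$, which
is optimal in the worst case. In this paper we extend to Markov chains the
comparison principle behind the IID theory, and obtain bounds that adapt to the
individual chain.

\subsection{Proof Outline for IID}

Let $I_j$ indicate that the symbol $j$ is unseen, and let $Q_j$ be independent
Bernoulli variables with $\E Q_j=\E I_j$. For an IID source the $I_j$ are
negatively associated~\cite{DR}. Hence, for numbers $s_j$ of a common sign,
\begin{equation}\label{eq:iid}
 \E\exp\Big(\sum_j s_jI_j\Big)\le\prod_j\E\exp(s_jQ_j).
\end{equation}
The factors on the right are then estimated one by one~\cite{MO,BK,BBO}. It is
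essential that $Q_j$ has \emph{exactly} the law of $I_j$. The two sides of
\eqref{eq:iid} then agree to first order at zero, and so the inequality controls
deviations from the true mean.

\subsection{Our Result - Markov Chains}

Let $X_1,X_2,\ldots$ be an irreducible Markov chain on a finite set $\mathcal X$,
$|\mathcal X|\ge2$, with transition matrix $P$, stationary distribution $\pi$ and
any initial distribution. It may be periodic or non-reversible. For a nonempty
set $A$ put
\[
 \tau_A=\min\{t\ge1:X_t\in A\},\qquad
 T(A)=\max_x\E[\tau_A\mid X_1=x],
\]
and let $T=\lceil\max_{\pi(A)\ge1/2}T(A)\rceil$ be the hitting time of large
sets~\cite{GKOP,O,PS}. We have $T\le1+4t_{\mathrm{mix}}$, because
$P^{t_{\mathrm{mix}}}(x,A)\ge1/4$ when $\pi(A)\ge1/2$. The missing mass is
\[
 M=\sum_{j\in\mathcal X}\pi(j)\ind\{\tau_j>n\}.
\]
The main theorem of~\cite{S20} is the inequality
\begin{equation}\label{eq:old}
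 \Pr\big[\wedge_{j\in J}\{\tau_j>n\}\big]\le\prod_{j\in J}\e^{-cn\pi(j)/T},
\end{equation}
together with the resulting bound on $\E\e^{sM}$ for $s>0$. Here the true
probabilities are replaced by those of an IID sample of size about $n/T$. The loss
can be large. For the random walk on a bounded-degree expander with $m$ vertices,
$T\asymp\log m$ and $T(j)\asymp m$. At $n\approx m\sqrt{\log m}$ we have
$\E M\to0$, while the mean of the majorizing sum tends to $1$. This suggests the
following question.
\begin{quote}
\textbf{Problem}: Does a form of \eqref{eq:iid}, with the exact marginals, hold
for all Markov chains?
\end{quote}
The inequality cannot hold unchanged, since neighbouring states tend to be missed
together. We show that it suffices to insert H\"older exponents.

We state the result for any finite family of nonempty \emph{targets}
$A_j\subseteq\mathcal X$. The main case is $A_j=\{j\}$. Write $\tau_j=\tau_{A_j}$,
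$I_j=\ind\{\tau_j>n\}$ and $q_j=\E I_j$. The \emph{load} of a vector of positive
weights $\theta_j$ is the largest expected weight of the targets visited in $T$
steps:
\[
 \|\theta\|=\max_x\sum_j\theta_j\,\Pr[\tau_j\le T\mid X_1=x].
\]

\begin{theorem}[Majorization with Exact Marginals]\label{thm:main}
There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let
$\|\theta\|\le c_0$, let $n\ge1$ and the initial distribution be arbitrary, and let
$Q_j$ be Bernoulli variables with $\E Q_j=q_j$. Then for every set $J$
\begin{equation}\label{eq:sets}
 \Pr\big[\wedge_{j\in J}\{\tau_j>n\}\big]\le\prod_{j\in J}q_j^{\theta_j}.
\end{equation}
More generally, for all real $s_j\ge-\theta_j\log2$,
\begin{equation}\label{eq:mgf}
 \E\exp\Big(\sum_js_jI_j\Big)\le\prod_j\big(\E\exp(s_jQ_j/\theta_j)\big)^{\theta_j}.
\end{equation}
For disjoint targets one may take $\theta_j=c_0/T$. If the targets are the single
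states, one may take
\begin{equation}\label{eq:theta}
 \theta_j=c_1\,\pi(j)\,T(j)/T.
\end{equation}
\end{theorem}

The condition on the load is also necessary, for each chain separately.

\begin{theorem}[Optimality for Every Chain]\label{thm:converse}
Fix any chain and let the targets be the single states. If \eqref{eq:sets} holds
for all $J$, all $n$ and all initial distributions, then $\|\theta\|\le42$.
\end{theorem}

\begin{remark}[Negative Arguments]
Some lower bound on $s_j$ is needed. Consider the chain on $\mathbb Z_m$ which,
with equal probabilities, moves from $x$ to $x+1$ or jumps to a uniform state. It
has $T\le5$. Started from $\pi$, it visits $n\le m$ given consecutive states by
time $n$ with probability at least $2^{-n}/m$. Letting $s_j\to-\infty$ on these
states in \eqref{eq:mgf} would bound this probability by $(n/m)^{c_0n/5}$. That is
false for $n>5/c_0$ and large $m$.
\end{remark}

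\subsection{Discussion and Applications}

Throughout, $c$ and $C$ denote positive absolute constants which may change from
line to line.

\subsubsection{Exponential Bounds for the Missing Mass}

\begin{corollary}[Relative Concentration]\label{cor:mass}
For any initial distribution with $\mu=\E M>0$,
\begin{equation}\label{eq:var}
 \Var M\le CT\sum_j\frac{\pi(j)q_j(1-q_j)}{T(j)}
 \le C\,\frac Tn\,\mu\log\frac2\mu .
\end{equation}
Moreover, for $0<\delta\le1$,
\begin{align}
 \Pr[|M-\mu|\ge\delta\mu]&\le2\exp\Big(-\frac{c\,\delta^2n\mu}{T\log(2/\mu)}\Big),
 \label{eq:rel}\\
 \Pr[|M-\mu|\ge\delta]&\le2\exp(-c\,\delta^2n/T).\label{eq:abs}
\end{align}
\end{corollary}

For finite chains, \eqref{eq:var} implies the bound $O(t_{\mathrm{mix}}/n)$
of~\cite{S26} and improves it by the factor $\mu\log(2/\mu)$. That bound gives
$M/\mu\to1$ in probability when $\mu\gg\sqrt{t_{\mathrm{mix}}/n}$. By
\eqref{eq:rel} it is enough that $\mu/\log(2/\mu)\gg T/n$.

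\subsubsection{Arbitrary Weights}

\begin{corollary}[Bernstein Inequality]\label{cor:bern}
Let the targets be disjoint, let $F=\sum_j\omega_jI_j$ with $|\omega_j|\le1$, and
let $v=\sum_j\omega_j^2q_j(1-q_j)$. Then $\Var F\le CTv$, and for $x>0$
\[
 \Pr[|F-\E F|\ge x]\le2\exp\big(-c\min\{x^2/v,\,x\}/T\big).
\]
\end{corollary}

Here $v$ is the variance that $F$ would have if the $I_j$ were independent. The
corollary covers the number of distinct symbols in the sample. It also covers
hidden Markov sources, where $A_j$ is the set of states that emit the symbol $j$.

\subsubsection{Set Hitting Times Estimates}

For a stationary chain, Theorem~\ref{thm:main} contains the majorization
of~\cite{S20}. With the exponents \eqref{eq:theta}, Proposition~\ref{prop:tails}
below gives $q_j^{\theta_j}\le\e^{-c_1n\pi(j)/T}$, so \eqref{eq:sets} implies
\eqref{eq:old}. The bound on $\E\e^{sM}$ follows by expanding
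$\prod_j(1+(\e^{s\pi(j)}-1)I_j)$.

Unlike \eqref{eq:sets}, the inequality \eqref{eq:old} needs an assumption on the
start. The chain on $\{0,\ldots,m\}$ which moves from $x$ to $0$ or to
$\min(x+1,m)$ with equal probabilities has $T\le3$. Yet if $X_1=0$, then
$\Pr[\tau_m>n]=1$ for all $n\le m$.

\subsubsection{Replacing Negative Association}

Inequality \eqref{eq:mgf} has the form of Finner's generalized H\"older
inequality~\cite{F}, in which each function depends on a subset of independent
coordinates. That result does not give \eqref{eq:mgf}, even for IID sources,
because every $I_j$ depends on every sample. Inequalities of this
Brascamp--Lieb type are also known for weakly dependent spin
systems~\cite{BCC}. We use their duality with entropy inequalities~\cite{CC}.
Our other tools are regeneration~\cite{ALW,N} and a Carleson-type embedding
for martingales. These tools are classical, and we prove the versions we need.

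\section{Preliminaries}

The symbols $\Pr$ and $\E$ refer to the given initial distribution. We write
$\Pr_\nu$ for the chain preceded by a state $X_0\sim\nu$, which does not count as
visited, and $\Pr_x$ if $X_0=x$. Under $\Pr_\pi$ the chain is stationary.

\subsection{Hitting Times}

For integers $m,\ell\ge0$, stationarity gives
\begin{equation}\label{eq:stat}
 \Pr_\pi[m<\tau_A\le m+\ell]
 =\Pr_\pi[\tau_A\le\ell\text{ and $A$ is avoided during }(\ell,\ell+m]],
\end{equation}
since both sides equal $\Pr_\pi[\tau_A>m]-\Pr_\pi[\tau_A>m+\ell]$.

\begin{proposition}[Tails of Hitting Times]\label{prop:tails}
We have $\Pr[\tau_A>n]\le2\e^{-n/(5T(A))}$ and $\Pr_\pi[\tau_A>n]\le\e^{-n/T(A)}$.
\end{proposition}

\begin{proof}
By Markov's inequality, a window of $\lceil2T(A)\rceil\le3T(A)$ steps avoids $A$
with probability at most $1/2$, whatever the past. This gives the first bound. By
\eqref{eq:stat}, $\Pr_\pi[\tau_A=t]=\Pr_\pi[X_1\in A;\ X_2,\ldots,X_t\notin A]$.
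Summing over $t>n$ and using the Markov property at time $n$, we get
$\Pr_\pi[\tau_A>n]\le(T(A)-1)\Pr_\pi[\tau_A=n]$. Equivalently,
$\Pr_\pi[\tau_A>n]\le(1-1/T(A))\Pr_\pi[\tau_A>n-1]$.
\end{proof}

\subsection{Minorization}

Put $L=8T$ and $K=\frac1L\sum_{t=1}^LP^t$. The next fact is a form of the
equivalence between set hitting and minorization times, due to Aldous, Lov\'asz
and Winkler~\cite{ALW}.

\begin{proposition}[Minorization]\label{prop:minor}
There is a distribution $\varphi\le2\pi$ such that $K^2(x,y)\ge\varphi(y)/4$ for
all $x,y$.
\end{proposition}

\begin{proof}
Fix a set $B$, let $g$ solve $g-Pg=\ind_B-\pi(B)$, and let $m$ be a median of $g$
under $\pi$. From any state, each of the sets $\{g\le m\}$ and $\{g\ge m\}$ is
reached in at most $T$ steps on average. Optional stopping gives
$m-T\pi(B)\le g\le m+T(1-\pi(B))$. Therefore
\[
 |K(x,B)-\pi(B)|=|Pg(x)-P^{L+1}g(x)|/L\le1/8.
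\]
With $k(x,y)=\min\{1,K(x,y)/\pi(y)\}$, this says that
$\sum_y\pi(y)(1-k(x,y))\le1/8$ for every $x$. By Markov's inequality, the set
$G=\{y:\sum_z\pi(z)(1-k(z,y))\le1/4\}$ has $\pi(G)\ge1/2$. For $y\in G$,
\[
 K^2(x,y)\ge\pi(y)\sum_z\pi(z)k(x,z)k(z,y)\ge(1-\tfrac18-\tfrac14)\pi(y).
\]
Take $\varphi=\pi(\cdot\mid G)$.
\end{proof}

\subsection{Relative Entropy}

By a \emph{density} we mean a random variable $R$ with $\E R=1$ that is bounded
away from $0$ and $\infty$. Put $\Ent R=\E[R\log R]$. For bounded $\Phi$, the Gibbs
variational principle states that
\begin{equation}\label{eq:gibbs}
 \E[R\Phi]\le\Ent R+\log\E\e^{\Phi},
\end{equation}
with equality for $R=\e^\Phi/\E\e^\Phi$. So to prove $\E\e^\Phi\le1$, it suffices
to show that $\E[R\Phi]\le\Ent R$ for all densities $R$.

The next proposition combines the usual proofs of the Carleson embedding theorem
and of Doob's $L\log L$ inequality; see~\cite{H} for entropy forms of the latter.

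\begin{proposition}[Embedding]\label{prop:embed}
Let $(\F_t)_{t\ge0}$ be a filtration with $\F_0$ trivial, and let $R$ be a density.
Put $R_t=\E[R\mid\F_t]$ and $\Gamma_t=\max_{s\le t}(\sqrt{R_s}-1)^2$. If
$\alpha_t\ge0$ are adapted and $\E[\sum_{s\ge t}\alpha_s\mid\F_t]\le\Lambda$ for
all $t\ge1$, then
\[
 \E\sum_{t\ge1}\alpha_t\Gamma_t\le4\Lambda\Ent R.
\]
\end{proposition}

\begin{proof}
We have $\sum_t\alpha_t\Gamma_t=\sum_t(\Gamma_t-\Gamma_{t-1})\sum_{s\ge t}\alpha_s$,
so the left side is at most $\Lambda\,\E\Gamma_\infty$. It remains to show
$\E(\sqrt S-1)^2\le2\Ent R$ both for $S=\sup_tR_t$ and for $S=\inf_tR_t$.

Optional stopping gives $y\Pr[S>y]\le\E[R;S>y]$ in the first case and
$y\Pr[S<y]\ge\E[R;S<y]$ in the second. Integrate against $dy/y$ over $(1,\infty)$
and $(0,1)$, respectively. In both cases we get $\E S-1\le\E[R\log S]$. Since
$R\log\sqrt S\le R\log R-R+\sqrt S$, it follows that
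$\E S-1\le2\Ent R-2+2\E\sqrt S$, as required.
\end{proof}

\section{Proofs}

We follow the martingales $\Pr[\tau_j>n\mid\text{past}]$ along blocks of random
length, each ending in a fresh state of law $\varphi$. A block changes the $j$-th
martingale in three ways: it may hit $A_j$, it may end close to $A_j$, and it uses
up time. We show that the first effect controls the other two, provided enough
time remains. The time needed depends on the target, and is not bounded by a
multiple of $T$. Each target is therefore \emph{retired} at its own stopping time,
and all retired targets are handled together at the end.

\subsection{Bounds on Hitting Times}

Starting at time $0$, we cut the trajectory into \emph{trials}, using auxiliary
randomness independent of the chain. A trial first \emph{waits} for $L$ steps,
reaching a state $x$. It then runs for a number of steps equal to the sum of two
independent uniform elements of $\{1,\ldots,L\}$, reaching a state $y$. It is
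declared a success with probability $\varphi(y)/(4K^2(x,y))$.

A trial lasts between $L$ and $3L$ steps. Given the history up to the end of its
waiting period, it succeeds and ends at $y$ with probability $\varphi(y)/4$.

A \emph{cycle} is a run of trials up to and including the next success. Given the
past, its number of trials $N$ is geometric with mean $4$, and its final state has
law $\varphi$ and is independent of $N$. We will use
\begin{equation}\label{eq:geom}
 \E\e^{zN}=(4\e^{-z}-3)^{-1}\le\e^{8z}\qquad(0\le z\le1/8).
\end{equation}
A \emph{block} consists of two cycles. The blocks are the time intervals
$(\sigma_k,\sigma_{k+1}]$, where $0=\sigma_0<\sigma_1<\cdots$.

Let $\F_t$ be generated by $X_1,\ldots,X_t$ and by the ending times and outcomes
of the trials completed by time $t$. Then $\F_0$ is trivial, and $X$ is Markov with
respect to $(\F_t)$.

For $t\ge1$, let $t^+$ be the end of the block following the one that contains $t$.
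Given $\F_t$, the state $X_{t^+}$ has law $\varphi$. Moreover
\begin{equation}\label{eq:load}
 \sum_j\theta_j\,\Pr[A_j\text{ is visited during }[t,t^+]\mid\F_t]\le C\|\theta\|.
\end{equation}
To see this, cover $[t,t^+]$ by consecutive windows of $T$ times. Whether a window
is needed is known at its start, and each window contributes at most $\|\theta\|$
in conditional mean. After the current trial, at most four successes are needed to
reach $t^+$. Hence $\E[t^+-t\mid\F_t]\le51L$, and the expected number of windows
is bounded.

Define
\[
 \epsilon_j=\Pr_\pi[\tau_j\le L],\qquad
 p_j(x)=\Pr_x[\text{the first cycle visits }A_j].
\]
By \eqref{eq:load}, $\sum_j\theta_jp_j(x)\le C\|\theta\|$ for every $x$.

The first lemma says that a cycle started from $\varphi$ hits $A_j$ with
probability of order $\epsilon_j$. The hit may come late in the cycle, but the
delay is bounded on average over the targets.

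\begin{lemma}[Hitting within a Block]\label{lem:block}
We have $\sum_x\varphi(x)p_j(x)\le12\epsilon_j$. There are numbers $d_j\ge1$ with
\begin{equation}\label{eq:depth}
 \sum_j\theta_j\epsilon_jd_j\le32\|\theta\|,\qquad
 \epsilon_jd_j\le6\sqrt{\epsilon_j},
\end{equation}
such that, given the past, every block visits $A_j$ within its first $9Ld_j$ steps
with probability at least $\epsilon_j/8$.
\end{lemma}

\begin{proof}
Under $\Pr_\varphi$, let $\nu_i(x)$ be the probability that the first cycle has an
$i$-th trial and that this trial starts at $x$. The measure $\nu_i$ has mass
$(3/4)^{i-1}$. Also $\nu_i=\varphi\tilde P^{i-1}$, where
$\tilde P(x,y)=(P^LK^2)(x,y)-\varphi(y)/4$. Since $\varphi=4(\pi-\pi\tilde P)$,
telescoping gives $\sum_i\nu_i=4\pi$. A union bound over trials now yields
$\sum_x\varphi(x)p_j(x)\le4\Pr_\pi[\tau_j\le3L]\le12\epsilon_j$.

Put $r_{ji}=\sum_x\nu_i(x)\Pr_x[\tau_j\le L]$. Then
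\[
 \sum_ir_{ji}=4\epsilon_j,\qquad r_{ji}\le(3/4)^{i-1},\qquad
 \sum_j\theta_jr_{ji}\le8\|\theta\|(3/4)^{i-1}.
\]
Define $d_j=\sum_ii\,r_{ji}/(4\epsilon_j)$. The first bound in \eqref{eq:depth}
follows from $\sum_ii(3/4)^{i-1}=16$. The second follows from Cauchy--Schwarz and
$\sum_ii^2(3/4)^{i-1}=112$.

Let $V$ count the trials $i\le2d_j$ of the first cycle whose waiting period visits
$A_j$. By Markov's inequality, $\E_\varphi V=\sum_{i\le2d_j}r_{ji}\ge2\epsilon_j$.
The number of trials from the first such trial to the end of the cycle is
geometric with mean $4$, so $\E_\varphi[V\mid V\ge1]\le4$. Thus a cycle started
from $\varphi$ visits $A_j$ within $6Ld_j$ steps with probability at least
$\epsilon_j/2$.

Finally, the first cycle of a block consists of a single trial with probability
$1/4$. In that case it lasts at most $3L$ steps, and the second cycle starts from
$\varphi$.
\end{proof}

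Since $\varphi\le2\pi$, we also have
\begin{equation}\label{eq:late}
 \Pr_\varphi[\tau_j\le9Ld_j]\le2\lceil9d_j\rceil\epsilon_j\le20\epsilon_jd_j.
\end{equation}

Call a target \emph{small} if $\epsilon_j\le\epsilon_0=10^{-6}$. For integers $m$
put $u_j(m,x)=\Pr_x[\tau_j>m]$ and $w_j(m)=\Pr_\varphi[\tau_j>m]$. Both equal $1$
when $m\le0$. These tails can be exponentially small, so we need to control their
dependence on $m$ and $x$ in relative terms.

\begin{lemma}[Regularity of Tails]\label{lem:reg}
For a small target, all states $x$ and all integers $m$ and $\ell\ge L$, we have
$w_j(m)>0$ and
\[
 (1-2p_j(x))\,w_j(m)\le u_j(m-\ell,x)\le\e^{208\epsilon_j\ell/L}\,w_j(m).
\]
\end{lemma}

\begin{proof}
Drop the index $j$ and put $\bar u(m)=\max_xu(m,x)$. The first cycle ends at a time
$\sigma\le3LN$, in a state of law $\varphi$ independent of $N$. Hence
\begin{equation}\label{eq:renew}
 \bar u(m)\le\E\,w(m-3LN).
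\end{equation}
Next,
\begin{equation}\label{eq:step}
 w(m-L)-w(m)\le2\Pr_\pi[m-L<\tau\le m]\le2\epsilon\,\bar u(m-L).
\end{equation}
The last step follows from \eqref{eq:stat} if $m\ge L$, and from $\bar u(m-L)=1$
otherwise.

We claim that $w(m-L)\le\e^{8\epsilon}w(m)$ for all $m$. This is clear for $m\le0$.
Suppose it holds for all integers below $m$. Then \eqref{eq:renew} and
\eqref{eq:geom} give $\bar u(m-L)\le w(m-L)\,\E\e^{24\epsilon N}\le2w(m-L)$. By
\eqref{eq:step}, $w(m)\ge(1-4\epsilon)w(m-L)\ge\e^{-8\epsilon}w(m-L)$. This proves
the claim, and also that $w>0$.

It follows that $\bar u(m)\le\e^{192\epsilon}w(m)\le2w(m)$ for all $m$. Therefore
$u(m-\ell,x)\le\e^{192\epsilon+8\epsilon\lceil\ell/L\rceil}w(m)$, which gives the
upper bound. For the lower bound,
\[
 u(m-\ell,x)\ge u(m,x)\ge\E_x[\ind\{\tau>\sigma\}\,u(m,X_\sigma)]
 \ge w(m)-p(x)\bar u(m).\qedhere
\]
\end{proof}

\subsection{Entropy Bound for One Target}

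If $W>0$ has mean one, then $\E[R\log W]\le\Ent R$ by \eqref{eq:gibbs}. Summing
this over the targets gives only the ordinary H\"older inequality. The next lemma
charges a target mainly for the behaviour of $R$ where that target is hit or
nearly hit. Below, $Y$ will be the probability of missing the target as seen from
the end of a block, and $w$ its typical value.

\begin{lemma}[Localized Entropy Bound]\label{lem:one}
Let $Y\in[0,1]$ be a random variable, $0<w\le1$ and $0<\delta\le1/8$. Put
$\xi=(1-Y/w)_+$ and $\eta=\log\max\{1,Y/w\}$. Suppose that
\[
 \E\xi\le3/4,\qquad\E\e^{\eta/\delta}\le2,\qquad
 \E\xi+\delta\le2\cdot10^5\,\Pr[Y=0].
\]
Then for every $a\ge-1/2$ and every density $R$,
\[
 \E\Big[R\log\frac{1+aY}{1+a\E Y}\Big]\le C\,\E[\xi(\sqrt R-1)^2]+C\delta\Ent R.
\]
\end{lemma}

\begin{proof}
Put $z=1+a\E Y$ and $\beta=a\E Y/z\in[-1,1]$. By the AM--GM inequality, for
$y\in[0,1]$,
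\[
 \log\frac{1+ay}{z}\le h(y):=2\log\frac{z+1+ay}{2z}.
\]
We have $h(Y)=2\log(1+D)$, where $D=a(Y-\E Y)/(2z)$ has mean zero and equals
$-\beta/2$ on $\{Y=0\}$. On this event use $\log(1+x)\le x-x^2/3$, valid for
$|x|\le1/2$. Elsewhere use $\log(1+x)\le x$. This gives
\begin{equation}\label{eq:gain}
 \E h(Y)\le-\beta^2\,\Pr[Y=0]/6.
\end{equation}

Write $h(Y)=h(w)+V+U$, with $V=h(Y\wedge w)-h(w)$ and $U=h(Y\vee w)-h(w)$. Then
\[
 \E[Rh(Y)]=\E h(Y)+\E[(R-1)V]+\E[(R-1)U].
\]
Since $h'(y)=2a/(z+1+ay)$ and $\E Y\ge w(1-\E\xi)\ge w/4$, we have
$|h'(y)|\le8|\beta|/w$ and $|yh'(y)|\le2$ on $[0,1]$. Hence
\[
 |V|\le8|\beta|\xi,\qquad|U|\le\min\{2\eta,\ 8|\beta|\eta\e^\eta\}.
\]
Let $\kappa=10^{-9}$ and $\Delta=|\sqrt R-1|$. From $|R-1|\le2\Delta+\Delta^2$ and
$16|\beta|\Delta\le\kappa\beta^2+64\Delta^2/\kappa$ we get
\begin{equation}\label{eq:V}
 \E[(R-1)V]\le\kappa\beta^2\,\E\xi+(8+64/\kappa)\,\E[\xi\Delta^2].
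\end{equation}
Let $\lambda=\kappa/\delta$. As $2\delta+2\kappa\le1/2$ and $x^2\le3\e^{x/2}$ for
$x\ge0$,
\[
 U^2\e^{\lambda|U|}\le64\beta^2\eta^2\e^{\eta/(2\delta)}
 \le192\beta^2\delta^2\e^{\eta/\delta}.
\]
The inequality $\e^x\le1+x+x^2\e^{|x|}/2$ now gives
$\log\E\e^{\lambda U}\le\lambda\E U+192\kappa^2\beta^2$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:U}
 \E[(R-1)U]\le192\kappa\beta^2\delta+(\delta/\kappa)\Ent R.
\end{equation}
Add \eqref{eq:gain}, \eqref{eq:V} and \eqref{eq:U}. The terms containing $\beta^2$
have a nonpositive sum, because $192\kappa(\E\xi+\delta)\le\Pr[Y=0]/6$.
\end{proof}

\subsection{Combining the Targets}

Put $a_j=\e^{s_j/\theta_j}-1\ge-1/2$ and
\[
 Z_j(t)=1+a_j\,\E[I_j\mid\F_t].
\]
These martingales are bounded away from $0$ and $\infty$, and are constant from
time $n$ on. Inequality \eqref{eq:mgf} is the same as
\begin{equation}\label{eq:goal}
 \E\prod_j\big(Z_j(n)/Z_j(0)\big)^{\theta_j}\le1.
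\end{equation}
Let
\[
 B_{jk}=\{\sigma_k<\tau_j\le\sigma_{k+1}\wedge n\},\qquad
 b_{jk}=\Pr[B_{jk}\mid\F_{\sigma_k}].
\]
The \emph{retirement time} $\rho_j$ of a small target is the first $\sigma_k$ with
$b_{jk}<\epsilon_j/8$. For the other targets put $\rho_j=\sigma_n$. These are
stopping times, and $\rho_j\le\sigma_n$ because $\sigma_n\ge n$.

\begin{lemma}[Before Retirement]\label{lem:before}
If $\|\theta\|$ is below a small absolute constant, then
$\E\prod_j(Z_j(\rho_j)/Z_j(0))^{2\theta_j}\le1$.
\end{lemma}

\begin{proof}
Fix $k<n$ and condition on an atom of $\F_{\sigma_k}$. All expectations and
densities in this proof refer to the conditional law. Call $j$ \emph{active} if
$\rho_j>\sigma_k$. Put $W_j=Z_j(\sigma_{k+1})/Z_j(\sigma_k)$, so that $\E W_j=1$. We
show that for every density $R$
\begin{equation}\label{eq:dual}
 \sum_{j\text{ active}}\theta_j\,\E[R\log W_j]\le C\|\theta\|\Ent R.
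\end{equation}
When $2C\|\theta\|\le1$, the Gibbs principle then gives
$\E\prod_{j\text{ active}}W_j^{2\theta_j}\le1$. The lemma follows by iterating over
$k$.

If $j$ is not small, or if $b_{jk}>1/2$, we use $\E[R\log W_j]\le\Ent R$. By
\eqref{eq:load} and \eqref{eq:depth}, these targets have total weight at most
$\sum_j\theta_j(\epsilon_j/\epsilon_0+2b_{jk})\le C\|\theta\|$.

Every other active target is small and has $\epsilon_j/8\le b_{jk}\le1/2$. In
particular $\tau_j>\sigma_k$. Put $m=n-\sigma_k$, $\ell=\sigma_{k+1}-\sigma_k$ and
$X'=X_{\sigma_{k+1}}$, so that $X'\sim\varphi$. We check the hypotheses of
Lemma~\ref{lem:one} for
\[
 Y=\E[I_j\mid\F_{\sigma_{k+1}}]=\ind_{B_{jk}^c}\,u_j(m-\ell,X'),\qquad
 w=w_j(m),\qquad\delta=2\cdot10^4\epsilon_j.
\]
Let $N,N'$ be the numbers of trials in the two cycles of the block; they are
independent. By Lemma~\ref{lem:reg}, the corresponding variables $\xi_j,\eta_j$
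satisfy
\[
 \xi_j\le\ind_{B_{jk}}+2p_j(X'),\qquad\eta_j\le624\,\epsilon_j(N+N').
\]
So $\E\xi_j\le b_{jk}+24\epsilon_j\le3/4$ by Lemma~\ref{lem:block}, and
$\E\e^{\eta_j/\delta}\le\e^{1/2}$ by \eqref{eq:geom}. Since $\epsilon_j\le8b_{jk}$,
also $\E\xi_j+\delta\le2\cdot10^5b_{jk}\le2\cdot10^5\,\Pr[Y=0]$.

Let $\zeta_j$ equal $\tau_j$ on $B_{jk}$ and $\sigma_{k+1}$ otherwise. This is a
stopping time, and $Y$ is $\F_{\zeta_j}$-measurable. Define $R_t$ and $\Gamma_t$ as
in Proposition~\ref{prop:embed}, for the filtration $(\F_t)_{t\ge\sigma_k}$. Apply
Lemma~\ref{lem:one} with the density $R_{\zeta_j}$, whose entropy is at most
$\Ent R$ by Jensen's inequality. We obtain
\begin{equation}\label{eq:local}
 \E[R\log W_j]=\E[R_{\zeta_j}\log W_j]
 \le C\,\E[\xi_j\Gamma_{\zeta_j}]+C\epsilon_j\Ent R.
\end{equation}

The process $\alpha_t=\sum_j\theta_j\xi_j\ind\{\zeta_j=t\}$, summed over these
targets, is adapted. The sum $\sum_{s\ge t}\alpha_s$ vanishes if $t>\sigma_{k+1}$.
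Otherwise it is at most the weight of the targets visited during
$[t,\sigma_{k+1}]$, plus $2\sum_j\theta_jp_j(X')$. By \eqref{eq:load},
Proposition~\ref{prop:embed} applies with $\Lambda=C\|\theta\|$. Multiplying
\eqref{eq:local} by $\theta_j$, summing, and using \eqref{eq:depth} proves
\eqref{eq:dual}.
\end{proof}

A target which retires unseen has little time left, so few such targets are hit
afterwards. This lets us treat the whole trajectory as a single block.

\begin{lemma}[After Retirement]\label{lem:after}
If $\|\theta\|$ is below a small absolute constant, then
$\E\prod_j(Z_j(n)/Z_j(\rho_j))^{2\theta_j}\le1$.
\end{lemma}

\begin{proof}
Only small targets contribute. Put $W_j=Z_j(n)/Z_j(\rho_j)$,
$\xi_j=\ind\{\rho_j<\tau_j\le n\}$ and $v_j=\E[\xi_j\mid\F_{\rho_j}]$. We have
\begin{equation}\label{eq:short}
 \rho_j<\tau_j\quad\Longrightarrow\quad n-\rho_j<9Ld_j,
\end{equation}
since otherwise Lemma~\ref{lem:block} would give $b_{jk}\ge\epsilon_j/8$ at
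$\sigma_k=\rho_j$. So $\xi_j=1$ requires either $B_{jk}$, or a visit to $A_j$ within
$9Ld_j$ steps after $\sigma_{k+1}$. By \eqref{eq:late} and \eqref{eq:depth},
\begin{equation}\label{eq:v}
 v_j\le21\epsilon_jd_j\le126\sqrt{\epsilon_0}<3/4.
\end{equation}

Let $R$ be a density, with $R_t$ and $\Gamma_t$ as in Proposition~\ref{prop:embed}.
Condition on an atom of $\F_{\rho_j}$. If $v_j=0$, then $I_j$ is almost surely
determined and $W_j=1$. If $v_j>0$, then $\rho_j<\tau_j\wedge n$ and
$I_j=1-\xi_j$. In this case apply Lemma~\ref{lem:one} with $Y=I_j$, $w=1$ and the
conditional density $R_{\tau_j\wedge n}/R_{\rho_j}$. Here $\eta=0$, and both
$\E\xi$ and $\Pr[Y=0]$ equal $v_j$, so we may let $\delta\to0$. Multiplying by
$R_{\rho_j}$ and averaging over the atoms, we get
\[
 \E[R\log W_j]\le C\,\E\big[\xi_j\big(\sqrt{R_{\tau_j}}-\sqrt{R_{\rho_j}}\big)^2\big]
 \le4C\,\E[\xi_j\Gamma_{\tau_j}].
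\]

Put $\alpha_t=\sum_j\theta_j\xi_j\ind\{\tau_j=t\}$, which is adapted. To bound
$\E[\sum_{s\ge t}\alpha_s\mid\F_t]$, split the targets with $\tau_j\ge t$ into two
groups; the split is $\F_t$-measurable. If $\rho_j\ge t$, then
$\E[\xi_j\mid\F_t]=\E[v_j\mid\F_t]\le21\epsilon_jd_j$ by \eqref{eq:v}. If
$\rho_j<t$, then $n-t<9Ld_j$ by \eqref{eq:short}. In that case $\xi_j=1$ requires a
visit to $A_j$ during $[t,t^+]$ or within $9Ld_j$ steps after $t^+$. By
\eqref{eq:load}, \eqref{eq:late} and \eqref{eq:depth},
\[
 \E\Big[\sum_{s\ge t}\alpha_s\Bigm|\F_t\Big]
 \le C\|\theta\|+21\sum_j\theta_j\epsilon_jd_j\le C\|\theta\|.
\]
Proposition~\ref{prop:embed} gives
$\sum_j\theta_j\E[R\log W_j]\le C\|\theta\|\Ent R$, and the Gibbs principle
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:before} and~\ref{lem:after} and Cauchy--Schwarz give
\eqref{eq:goal}, hence \eqref{eq:mgf}. For \eqref{eq:sets}, take $s_j=\theta_js$ on
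$J$ and $s_j=0$ elsewhere, divide by $\exp(s\sum_{j\in J}\theta_j)$, and let
$s\to\infty$.

It remains to check the two choices of $\theta$. In $T$ steps the chain visits at
most $T$ disjoint targets, so $\theta_j=c_0/T$ has load at most $c_0$.

For single states, put $g_j=\sum_{t=0}^{L-1}P^t(j,j)$. Counting the visits of the
stationary chain to $j$ up to time $L$ gives $L\pi(j)\le\epsilon_jg_j$. Given the
past, a block has mean length at most $24L$ and visits $j$ with probability at
least $\epsilon_j/8$. Hence $T(j)\le192L/\epsilon_j$, and $\pi(j)T(j)\le192g_j$.
For any start, $g_j\Pr[\tau_j\le T]$ is at most the expected number of visits to
$j$ up to time $T+L=9T$. So the vector $(\pi(j)T(j))_j$ has load at most $1728T$,
and we may take $c_1=c_0/1728$.
\end{proof}

\subsection{Optimality of the Exponents}

The idea is to split the state space into two sets, each of which can be avoided
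for a time of order $T$ with constant probability. Inequality \eqref{eq:sets} then
limits the load that either set can carry.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $B$ maximize $T(B)$ subject to $\pi(B)\ge1/2$. Put
$H(x)=\E[\tau_B\mid X_1=x]-1$ and $H^*=\max H$. Then $H^*>0$, because
$|\mathcal X|\ge2$. We have $H=0$ on $B$ and
\[
 PH-H=\gamma-\ind_{B^c},\qquad\text{where }\gamma=\ind_B\,PH\ge0.
\]
In particular $\sum_x\pi(x)\gamma(x)=\pi(B^c)\le1/2$. Let
$n=\lfloor H^*/4\rfloor+1$, so that $n-1\le H^*/4$ and $T\le5n$. Let
$J=\{H\le H^*/2\}$, which contains $B$.

Let $X_1$ be a maximizer of $H$. Until $\tau_J$, the nonnegative process
$H^*-H(X_t)$ has drift $1$, and it starts at zero. Optional stopping gives
$\Pr[\tau_J\le n]\le2(n-1)/H^*\le1/2$.

For the stationary chain, optional stopping gives
\[
 \E_\pi\big[\ind\{X_1\in B\}\,H(X_{\tau_{J^c}\wedge n})\big]
 \le\sum_{t=1}^{n-1}\E_\pi\gamma(X_t)\le(n-1)/2.
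\]
Hence $\Pr_\pi[X_1\in B,\ \tau_{J^c}\le n]\le1/4$, and so
$\Pr_\pi[\tau_{J^c}>n]\ge1/4$.

Thus each $J'\in\{J,J^c\}$ is avoided up to time $n$ with probability at least
$1/4$ under some initial distribution. Fix a state $x$, and mix this distribution
in equal proportions with the point mass at $x$. With
$v_j=\Pr[\tau_j\le n\mid X_1=x]$, inequality \eqref{eq:sets} for the mixture gives
\[
 \frac18\le\prod_{j\in J'}(1-v_j/2)^{\theta_j}
 \le\exp\Big(-\frac12\sum_{j\in J'}\theta_jv_j\Big).
\]
Therefore $\sum_j\theta_jv_j\le4\log8$ for every $x$. Since $T\le5n$, the Markov
property gives $\|\theta\|\le20\log8<42$.
\end{proof}

\subsection{Combining with IID Bounds}

What remains are standard estimates for Bernoulli variables, in the manner
of~\cite{MO,BBO}.

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
Put $s_j=s\omega_j$ in \eqref{eq:mgf}. The logarithms of the two sides agree to
first order at $s=0$. Comparing second derivatives gives, for any targets and any
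$\theta$ with $\|\theta\|\le c_0$,
\begin{equation}\label{eq:genvar}
 \Var\Big(\sum_j\omega_jI_j\Big)\le\sum_j\omega_j^2q_j(1-q_j)/\theta_j.
\end{equation}
Now take $\theta_j=c_0/T$, which gives $\Var F\le Tv/c_0$. Since $\e^y\le1+y+y^2$
for $|y|\le1$, \eqref{eq:mgf} also gives $\log\E\e^{s(F-\E F)}\le s^2Tv/c_0$ for
$|s|\le(c_0\log2)/T$. The Chernoff method finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Use the exponents \eqref{eq:theta}. States with $q_j=0$ contribute zero to all sums
below. By Proposition~\ref{prop:tails}, $n/(5T(j))\le\log(2/q_j)$. For
$0\le\lambda\le1/2$ the function
\[
 f_\lambda(q)=q\,(2/q)^\lambda\log(2/q),\qquad f_\lambda(0)=0,
\]
is concave and at most $2$ on $[0,1]$. So \eqref{eq:var} follows from
\eqref{eq:genvar} with $\omega_j=\pi(j)$, and Jensen's inequality for $f_0$.

For $0<\lambda\le1/2$ put $s=c_1\lambda n/(5T)$ and
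$r_j=s\pi(j)/\theta_j=\lambda n/(5T(j))$. Then $r_j\le\lambda\log(2/q_j)$. Apply
\eqref{eq:mgf} with $s_j=\theta_jr_j$ for the upper tail. For the lower tail apply
it with $s_j=-\theta_j\min\{r_j,\log2\}$, noting that $s_j\ge-s\pi(j)$. For
$r\ge0$, both $\e^r-1-r$ and $\max\{\e^{-r},1/2\}-1+r$ are at most $r^2\e^r/2$.
Hence
\[
 \log\E\e^{\pm s(M-\mu)}\le\frac12\sum_j\theta_jq_jr_j^2\e^{r_j}
 \le\frac{s\lambda}2\sum_j\pi(j)f_\lambda(q_j)\le\frac{s\lambda}2f_\lambda(\mu).
\]
Thus $\Pr[|M-\mu|\ge x]\le2\e^{-sx/2}$ whenever $\lambda f_\lambda(\mu)\le x$. For
\eqref{eq:rel} take $x=\delta\mu$ and $\lambda=\delta/(3\log(2/\mu))$. For
\eqref{eq:abs} take $x=\delta$ and $\lambda=\delta/2$.
\end{proof}

\section{Conclusion}

The unseen states of a Markov chain are majorized by independent variables with
the same marginals, at the price of H\"older exponents. Up to an absolute constant,
the admissible exponents are exactly those of bounded load on the time scale $T$.
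This transfers the distribution-dependent bounds of the IID theory to all finite
irreducible chains. We have not optimized the constants.

\end{document}
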